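\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\OPT}{OPT}

\title{Data Programming Without a Generative Model:\\Agnostic Learning from Zero Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data programming replaces hand labels with \emph{labeling functions}, noisy programs written by a user. Its guarantees assume that a generative model of these programs is correct. We show that the model can be dropped if the system may choose the slice of unlabeled data for which each function is written. Suppose that on its slice each function attains, in expectation, a fraction $\gamma$ of the best covariance with the label available in a class $\G$, and a fraction $\gamma$ of the advantage of the better constant prediction. Then $O((\gamma\epsilon)^{-3})$ functions and \emph{no labeled examples} yield a classifier whose error is within $\epsilon$ of the best in $\G$. This holds for every distribution, every class, and any dependence among the functions. For systems that are not told $\G$, the count is optimal up to logarithms. Polynomially many functions still suffice when the two guarantees are met by different functions, so weak agnostic learners can be boosted by a booster that never sees a label. Finally, we show that covariance alone suffices to match a known class at any prescribed positive rate, whereas accuracy alone, even $99\%$ on every slice, requires a number of functions nearly linear in the VC dimension.
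\end{abstract}

\section{Introduction}

Labels are often the scarcest input to a learning system. Ratner, De Sa, Wu, Selsam and R\'e~\cite{dp} proposed that experts write heuristic labeling functions instead, and that the system combine their votes using unlabeled data. They asked for supervised performance from a number of user inputs that does not grow with the training set.

Their theorems deliver this under two structural assumptions. First, the votes and the true label must follow a specified generative model, in which the functions are conditionally independent apart from declared dependencies. Second, the label must be independent of the features given the votes. The first assumption is fragile, because labeling functions are programs that read the same input. The second implies that no classifier built on the features can beat the best combination of the votes. Later work has enlarged the family of generative models considerably. The underlying question remains: \emph{can a system with no labels match supervised learning when all it knows is that each labeling function is somewhat useful?}

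For a fixed list of functions the answer is no, since they may all be copies of one rule. In practice, however, functions are written iteratively, by a user looking at examples that the system selects. We show that this freedom changes the answer. The system repeatedly presents a \emph{slice}, meaning a reweighting of the unlabeled data, and receives a function that is weakly useful there. It cannot measure the quality of any function, the class balance of any slice, or its own progress. It can nevertheless reach the error of the best classifier in an arbitrary class, under arbitrary label noise.

The method is to let the functions push each example along a short line. We center each function on its slice, which takes only unlabeled data, so the population as a whole performs an unbiased random walk. Covariance with the label makes the two classes drift apart. An unbiased walk on a bounded line leaves little room for such drift, so at a typical time the functions have almost no covariance left. Their average votes then reveal the right predictions.

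\paragraph*{Summary of Contributions and Outline}
Table~\ref{tab} lists our results. In Section~\ref{sec:main} we give the algorithm and a nearly matching lower bound. The algorithm needs the functions to be useful only in expectation, so nearly half of them may be misleading. In Section~\ref{sec:weaker} we weaken the user's promise in three ways. The results show that accuracy, the criterion suggested in~\cite{dp}, is insufficient by itself, and that covariance determines everything except one threshold. The appendices contain all proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Promise on each slice & Target & Labeling functions & Theorem\\
\midrule
covariance and accuracy, one function & best in $\G$ & $\tilde\Theta((\gamma\epsilon)^{-3})$ & \ref{thm:main}, \ref{thm:lower}\\
covariance and accuracy, two functions & best in $\G$ & $O((\gamma\epsilon)^{-5})$ & \ref{thm:sep}\\
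covariance only, $\G$ known & best in $\G$ at a given positive rate & $\mathrm{poly}(1/\gamma,1/\epsilon)$ & \ref{thm:cov}\\
accuracy only, VC dimension $d$ & small constant error & $\Omega(d/\log d)$ & \ref{thm:acc}\\
\bottomrule
\end{tabular}
\caption{The upper bounds use no labels and do not depend on the complexity of $\G$ or of the functions.}
\label{tab}
\end{table}

\section{Related Work}

\textit{Label models} descend from Dawid and Skene~\cite{ds}. After~\cite{dp}, methods were developed for richer dependency graphs~\cite{metal} and for learning the graph~\cite{bach,varma}. Their guarantees assume a correctly specified graphical model; the cost of misspecification is studied in~\cite{cachay}. Minimax aggregation~\cite{bf,all} permits arbitrary dependence, but takes bounds on the accuracies as input and is limited by the fixed functions it is given. \textit{Interactive} systems select the examples shown to the user~\cite{nemo}, which is the workflow that we analyze.

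\textit{Agnostic boosting} converts a weak learner into one that matches the best member of a class~\cite{kmv,kk,feldman}. With relabeled examples, $O((\gamma\epsilon)^{-2})$ calls suffice~\cite{kk}. Recent work reduces the number of labeled examples required, in part by using unlabeled data~\cite{gs,chp}. To our knowledge, every previous agnostic booster reads labels.

\textit{Boosting by branching programs}~\cite{mm,ks,kalai,kmv,omni} calls its weak learner on the examples that reach a node, and is the closest work to ours. We take from it the covariance criterion, and the fact that a partition with small conditional covariances supports agnostic and convex-loss guarantees~\cite{omni}. These algorithms use labels to decide which nodes to merge and what each leaf predicts.

\textit{Martingale boosting}, due to Long and Servedio~\cite{ls05,ls08}, is the source of the idea of a random walk driven by weak hypotheses. Its basic form needs no labels if every hypothesis beats chance by a fixed margin on both classes. That condition drives the error to zero, so it cannot hold with respect to labels whose Bayes error is positive. For general weak learners, Long and Servedio use labeled examples to rebalance each hypothesis. Our new ingredients are a bound on the covariances along a walk centered with unlabeled data, and a two-dimensional walk that certifies signs.

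\textit{Mass movement} bounds were developed by Paterson, Peres, Thorup, Winkler and Zwick~\cite{overhang} for the maximum overhang problem. Our cubic lower bound is a reduction to one of their theorems.

\section{The Interactive Paradigm}
\label{sec:main}

Let $\pi$ be any distribution over pairs $(x,y)\in\X\times\{-1,1\}$. Labeling functions and classifiers are maps $\X\to[-1,1]$. This covers votes in $\{-1,0,1\}$, and a fractional prediction is read as the mean of a random sign. Fix a class $\G$ of classifiers, and put
\[
\err(h)=\tfrac12\bigl(1-\E[h(x)y]\bigr),\qquad \OPT=\inf_{g\in\G}\err(g).
\]
A \emph{slice} is a density $w(x)$ with respect to the marginal of $x$. It may be specified up to normalization. We write $\E_w$ and $\Cov_w$ for moments of $(x,y)$ after reweighting by $w$, and define
\[
\kappa(w)=\sup_{g\in\G}\,\lvert\Cov_w(g,y)\rvert .
\]
Since a slice depends on $x$ alone, the system can display examples from it without labeling any. Throughout, $\gamma,\epsilon\in(0,1]$, $\sgn 0=1$, and $u_+=\max\{u,0\}$.

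\paragraph*{The User's Promise}
We consider two conditions on a function $\lambda$ written for a slice $w$, with a slack $\tau\ge0$:
\begin{align}
\Cov_w(\lambda,y)&\ge\gamma\,\kappa(w)-\tau, \tag{Cov}\label{C}\\
\E_w[\lambda y]&\ge\gamma\,\lvert\E_w y\rvert-\tau. \tag{Acc}\label{A}
\end{align}
The first asks for a small fraction of the signal that $\G$ has on the slice. The second asks for a small fraction of the advantage of always predicting the majority class.

A user without labels cannot verify these conditions for an individual function, so we allow random answers. On seeing a slice, the user commits to a distribution over functions, which may depend on the history in any way. The system can draw from it independently, and each draw counts as one labeling function. The conditions hold \emph{in expectation} if they hold for the mean function of this distribution.

\begin{example}
In the independent model of~\cite{dp}, a new function with coverage $\beta$ and accuracy $\alpha>1/2$ has $\E_w[\lambda\mid y]=\beta(2\alpha-1)y$ on every slice built from earlier functions. Since $\kappa(w)\le\E_w|y-\E_wy|=\Cov_w(y,y)$, it meets both conditions with $\gamma=\beta(2\alpha-1)$.

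The conditions need no independence, however. If $g$ is a member of $\G$, or the negation of one, with covariance $\kappa(w)$, then the deterministic function $\frac13g+\frac23\sgn(\E_wy)$ meets both with $\gamma=1/3$. A user who returns it with probability $0.51$, and its negation otherwise, meets both in expectation with $\gamma=1/150$.
\end{example}

\paragraph*{A Centered Walk}
Algorithm~\ref{alg} builds a randomized program that assigns to each point positions $J_0,J_1,\ldots$ in $\{-N,\ldots,N\}$. We call the event $\{J_t=j\}$ a \emph{cell}. Conditioning on a cell gives the slice proportional to $\Prob(J_t=j\mid x)$. On cells of probability zero, any answer is allowed.

\begin{algorithm}[h]
\caption{Interactive Data Programming}
\label{alg}
\begin{algorithmic}
\REQUIRE An integer $N$ and a source of unlabeled points.
\STATE Draw $t^*$ uniformly from $\{0,\ldots,N^2-1\}$ and keep it from the user. Set $J_0=0$.
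\FOR{$t=0,\ldots,t^*$}
\STATE Present the slices of all cells $\{J_t=j\}$ to the user.
\STATE For each $j$, let $\lambda_{t,j}$ be one draw if $t<t^*$, and the average of $N^2$ draws if $t=t^*$.
\STATE Simulate $J_t$ on $6N^3$ fresh points. Let $a_{t,j}$ be the mean of $\lambda_{t,j}$ over those at $j$, or $0$ if there are none.
\STATE If $t<t^*$, define $J_{t+1}$: a point $x$ at $j$ steps up with probability $\frac12+\frac14(\lambda_{t,j}(x)-a_{t,j})$ and down otherwise. A step that would leave $\{-N,\ldots,N\}$ is canceled.
\ENDFOR
\RETURN $h(x)=\sum_j\Prob(J_{t^*}=j\mid x)\,\sgn(a_{t^*,j})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\pi$ and $\G$ be arbitrary, and suppose that \eqref{C} and \eqref{A} hold in expectation on each slice presented. With $N=\lceil10/(\gamma\epsilon)\rceil$, Algorithm~\ref{alg} uses no labels, at most $6N^3$ labeling functions, at most $6N^5$ unlabeled points, and $\mathrm{poly}(N)$ operations and function evaluations. Its output satisfies
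\[
\E\bigl[(\err(h)-\OPT)_+\bigr]\le\epsilon',\qquad\text{where }\epsilon'=\epsilon+\frac{3\tau}{2\gamma}.
\]
Moreover, for every $B\ge1$ and every linear model $f=u_0+\sum_{i\ge1}u_ig_i$ with $g_i\in\G$ and $\sum_{i\ge1}|u_i|\le B$,
\[
\E[\err(h)]\le\tfrac12\,\E\bigl[(1-yf(x))_+\bigr]+B\epsilon'.
\]
\end{theorem}

The algorithm is told neither $\G$ nor the class balance, and its output need not lie in $\G$. When $\G$ contains all classifiers, $\OPT$ is the Bayes error. The proof shows that $y$ is nearly uncorrelated with every $g\in\G$ given the final cell. The algorithm thus \emph{produces} a weak form of the conditional independence between label and features that~\cite{dp} assumes.

\paragraph*{The Number of Functions}
The cubic count cannot be improved by more than logarithmic factors. Hand labels do not help either, unless their number grows with the size of the problem.

\begin{theorem}
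\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $\gamma\le1/6$, $\epsilon\le c$ and $\tau>0$. Consider a system that knows the marginal of $x$, is not told $\G$, and requests at most $m$ labeling functions. It may also query any number of labels that depends only on $\gamma,\epsilon,\tau$. Suppose that $\E[\err(h)]\le\OPT+\epsilon$ for every $\pi$, every $\G$, and every user all of whose functions satisfy \eqref{C} and \eqref{A}. Then
\[
m\ge\frac{c}{(\gamma\epsilon)^3\log^3(1/(\gamma\epsilon))}.
\]
\end{theorem}

The quadratic count of~\cite{kk} is consistent with this, because the requests made there depend on the labels and are not slices.

\section{Handling Weaker Promises}
\label{sec:weaker}

We now ask how much of the promise is needed. In this section the stated conditions hold for each function returned. We also assume that the system can compute expectations over $x$, as it can when the marginal is uniform on a given unlabeled dataset.

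\paragraph*{Separate Functions}
A standard weak agnostic learner returns, on any labeled distribution, a hypothesis with correlation at least $\gamma\sup_{g\in\G}\E[gy]-\tau$. Suppose that $\G$ contains the constants $\pm1$ and is closed under negation. On a slice, such a learner meets \eqref{A}. On the class-balanced version of the slice, correlation equals $\Cov_w(\cdot,y)/\Cov_w(y,y)$, so it meets \eqref{C}. (If one class is absent, \eqref{C} is automatic.) These are two different hypotheses, and Theorem~\ref{thm:main} does not apply.

The difficulty is that a function meeting only \eqref{A} can have an average vote of the wrong sign and make up for it with covariance. It can also have negative covariance on other cells, and the two effects cancel along a single walk. We prevent this by using two coordinates. One is driven by functions whose average vote is nonnegative, and the other by the remaining functions.

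\begin{theorem}
\label{thm:sep}
Suppose that for any slice the system can request either a function satisfying \eqref{C} or one satisfying \eqref{A}. There is a system that is not told $\G$, uses no labels, requests $O((\gamma\epsilon)^{-5})$ functions, and achieves
\[
\E\bigl[(\err(h)-\OPT)_+\bigr]\le\epsilon+\frac{3\tau}{2\gamma}.
\]
\end{theorem}

\paragraph*{Covariance Alone}
Many heuristics satisfy only \eqref{C}. A keyword may be far more common among positives while most documents containing it are still negative. Covariance cannot determine the decision threshold: the answer $\lambda\equiv0$ satisfies \eqref{C} both when $y\equiv1$ and when $y\equiv-1$. For a known class, this one number is all that is missing.

\begin{theorem}
\label{thm:cov}
Let $\G$ be a known class of $\pm1$-valued classifiers, and suppose that every function satisfies \eqref{C} with $\tau\le\gamma\epsilon^2/200$. Given $s\in(0,1)$, a system using no labels and $O(\gamma^{-6}\epsilon^{-13})$ functions can output a classifier $h$ that predicts $1$ with probability $s$ and satisfies
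\[
\E[\err(h)]\le\err(g)+\lvert\Prob(g(x)=1)-s\rvert+\epsilon\qquad\text{for all }g\in\G.
\]
\end{theorem}

This system searches over $\G$ using unlabeled data. We do not claim that the search is efficient for every class.

\paragraph*{Accuracy Alone}
The other condition behaves very differently. Even highly accurate functions can all repeat the same mistakes, and no choice of slices locates them quickly.

\begin{theorem}
\label{thm:acc}
For every $\alpha\in(1/2,1)$ there is $c_\alpha>0$ such that the following holds for all sufficiently large $d$. Let $\G$ be a known class of VC dimension $d$, and let a system use no labels and at most $c_\alpha d/\log d$ functions. There are a distribution with $\OPT=0$, and a user whose functions never abstain and have accuracy at least $\alpha$ on their slices, for which $\E[\err(h)]\ge(1-\alpha)/4$.
\end{theorem}

For fixed $\alpha$, a sample of $O(d)$ hand labels achieves a smaller error on such distributions. In the worst case, then, accuracy alone saves at most a logarithmic factor over hand labeling.

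\section{Conclusion and Future Work}

Interaction can take the place of both the generative model and the labeled data in weak supervision. Our results are theoretical, and the number of functions they call for suits automated authors better than human ones. We leave open the best exponents in Theorems~\ref{thm:sep} and~\ref{thm:cov}, and whether a polynomial bound holds in Theorem~\ref{thm:cov} when $\G$ is unknown.

\appendix

\section{General Theoretical Results}

The upper bounds rest on three lemmas, which we state here and prove in Appendix~\ref{app:lemmas}. Fix an integer $N\ge1$ and write
\[
T=N^2,\qquad \eta=\frac{3/N+\tau}{\gamma}.
\]
We omit cells of probability zero. The first lemma makes no assumption about the quality of the functions that drive the walk.

\begin{lemma}[Centered walks]
\label{lem:walk}
Let $(x,y)$ have any distribution on $\X\times\{-1,1\}$, and let $J_0=0$. For $0\le t<T$, let $Z_t$ be a finite-valued random variable that determines $J_t$, and let $\sigma_t\in\{-1,0,1\}$ satisfy
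\[
\E[\sigma_t\mid x,y,Z_t]=\tfrac12(f_t-a_t),
\]
where $f_t=f_t(x,Z_t)$ and $a_t=a_t(Z_t)$ lie in $[-1,1]$. Set $J_{t+1}=J_t+\sigma_t$ if this lies in $\{-N,\ldots,N\}$, and $J_{t+1}=J_t$ otherwise. Then
\[
\Bigl|\frac1T\sum_{t<T}\E\bigl[\Cov(f_t,y\mid Z_t)\bigr]\Bigr|\le\frac3N+2\xi,
\qquad\text{where }\xi=\frac1T\sum_{t<T}\E\bigl|\E[f_t\mid Z_t]-a_t\bigr|.
\]
\end{lemma}

The next two lemmas are in the setting of Section~\ref{sec:weaker}.

\begin{lemma}[Partitioning]
\label{lem:part}
Given a slice $w$, a system using $O(N^3)$ functions that satisfy \eqref{C} can find a random convex decomposition $w=\sum_j\mu_jw_j$ into at most $2N+1$ slices such that $\E\sum_j\mu_j\kappa(w_j)\le\eta$.
\end{lemma}

\begin{lemma}[Certifying a sign]
\label{lem:sign}
Let a slice $w$ and a function $z:\X\to\{-1,1\}$ be given. Suppose that either
\begin{enumerate}
\item[(i)] $z\equiv1$ and the functions satisfy \eqref{A}, or
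\item[(ii)] $z\in\G$, $\E_wz=0$, and the functions satisfy \eqref{C}.
\end{enumerate}
Using $O(N^4)$ functions, a system can find $\phi:\X\to[0,1]$ such that
\[
\E_w[\phi zy]\ge(\E_w[zy])_+-\eta .
\]
In case (ii) it also holds that $\E_w[\phi z]=0$.
\end{lemma}

The system need not learn the sign of $\E_w[zy]$ in Lemma~\ref{lem:sign}. Its output is nevertheless almost as good as the better of $\phi\equiv0$ and $\phi\equiv1$.

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $N^2$ rounds and $2N+1\le3N$ cells per round, which gives the resource bounds. For a cell $\{J_t=j\}$, let $\mu$ be its probability, $w$ its slice, and $\ell$ the mean of the distribution to which the user commits. Put
\[
P=\E_wy,\qquad b=\E_w\ell,\qquad D=\Cov_w(\ell,y)+\tau .
\]
We suppress the indices $t,j$. The two conditions say that
\begin{equation}
\label{eq:promise}
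D\ge\gamma\kappa(w)\ge0,\qquad bP+D\ge\gamma|P| .
\end{equation}

\emph{Estimation error.} If $k$ of the $n=6N^3$ fresh points fall in the cell, the mean squared error of $a$ as an estimate of $\E_w\lambda$ is at most $1/\max\{k,1\}\le2/(k+1)$. Since $k$ is binomial, $\E[1/(k+1)]\le1/(n\mu)$. By Cauchy--Schwarz, in every round
\begin{equation}
\label{eq:est}
\E\sum_j\mu\,|a-\E_w\lambda|\le\E\sum_j\sqrt{2\mu/n}\le\sqrt{2(2N+1)/n}\le1/N .
\end{equation}
In round $t^*$ the function $\lambda$ is an average of $N^2$ independent draws, so $\E|\E_w\lambda-b|\le1/N$ given the commitments. Writing $e=|a-b|$, we obtain $\E\sum_j\mu e\le2/N$ in that round.

\emph{The covariances are small.} Imagine a run that draws one function per cell and continues for all $T$ rounds. Fix its functions and estimates, and apply Lemma~\ref{lem:walk} to an independent example, with $Z_t=J_t$. Then take expectations over the run. Given the history, $\Cov_w(\lambda,y)$ has mean $\Cov_w(\ell,y)$, so \eqref{eq:est} yields
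\[
\frac1T\sum_{t<T}\E\sum_j\mu D\le\frac5N+\tau .
\]
Given $t^*=t$, the real run has the same law as this one up to and including the commitments of round $t$. Hence $\E\sum_j\mu D\le5/N+\tau$ in round $t^*$. For that round, define the nonnegative random variable $\Delta=\frac1{2\gamma}\sum_j\mu(3D+2e)$. We have shown that
\[
\E\Delta\le\frac{19}{2\gamma N}+\frac{3\tau}{2\gamma}\le\epsilon' .
\]

\emph{The average vote has the right sign.} If $\sgn(a)P<0$, then $aP\le0$ and so $bP\le e$. In this case \eqref{eq:promise} gives $|P|\le(D+e)/\gamma$. Since $D\ge0$, in every case
\begin{equation}
\label{eq:vote}
\sgn(a)P\ge|P|-2(D+e)/\gamma .
\end{equation}
On the other hand, every $g\in\G$ has $\E_w[gy]\le|P|+\kappa(w)\le|P|+D/\gamma$. Because $\E[hy]=\sum_j\mu\sgn(a)P$, summing over cells gives $\err(h)-\err(g)\le\Delta$ for all $g\in\G$. This proves the first claim.

\emph{Linear models.} On a cell, let $r=(y-P)/(1+|P|)$. Then $ry\in[0,1]$, so $(1-yf)_+\ge ry(1-yf)=r(y-f)$. It follows that
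\[
\E_w(1-yf)_+\ge\frac{1-P^2-\Cov_w(f,y)}{1+|P|}\ge1-|P|-\frac{BD}{\gamma}.
\]
Together with \eqref{eq:vote} and $B\ge1$, this gives $\err(h)\le\frac12\E(1-yf)_++B\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $N=\lceil5/(\gamma\epsilon)\rceil$. Apply Lemma~\ref{lem:part} to $w\equiv1$, and apply Lemma~\ref{lem:sign}(i) to each $w_j$ to obtain $\phi_j$. This uses $O(N^5)$ functions. Output $h=\sum_j\mu_jw_j(2\phi_j-1)$, which takes values in $[-1,1]$. With $P_j=\E_{w_j}y$,
\[
\E[hy]\ge\sum_j\mu_j\bigl(2(P_j)_+-2\eta-P_j\bigr)=\sum_j\mu_j|P_j|-2\eta .
\]
Every $g\in\G$ has $\E[gy]\le\sum_j\mu_j(|P_j|+\kappa(w_j))$. Therefore $\err(h)-\OPT\le\eta+\frac12\sum_j\mu_j\kappa(w_j)$. The right side is nonnegative, and its mean is at most $3\eta/2\le\epsilon+3\tau/(2\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Take $N=\lceil600/(\gamma\epsilon^2)\rceil$, so that $\eta\le\epsilon^2/100$. We maintain a function $q:\X\to[0,1]$ with $\E q=s$, starting from $q\equiv s$. The output is $h=2q-1$ after $\lceil5/\epsilon\rceil$ iterations of the following update.

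\emph{The update.} Use Lemma~\ref{lem:part} to write
\[
\frac qs=\sum_i\mu_iA_i,\qquad\frac{1-q}{1-s}=\sum_j\nu_jB_j .
\]
For each pair $(i,j)$, choose $z_{ij}\in\G$ for which
\[
\theta_{ij}=\min\bigl\{\Prob_{A_i}(z_{ij}=-1),\ \Prob_{B_j}(z_{ij}=1)\bigr\}
\]
is at least half of its supremum over $\G$. Skip the pair if $\theta_{ij}=0$. Let $w_{ij}$ be the equal mixture of $A_i$ conditioned on $z_{ij}=-1$ and $B_j$ conditioned on $z_{ij}=1$. On this slice a member of $\G$ separates the two parts, so \eqref{C} forces the user to compete with a comparison between them. Apply Lemma~\ref{lem:sign}(ii) to $(w_{ij},z_{ij})$ to obtain $\phi_{ij}$, and set
\[
q'=q+s(1-s)\sum_{i,j}\mu_i\nu_j\,2\theta_{ij}w_{ij}\,\phi_{ij}z_{ij}.
\]
Each summand has mean zero, so $\E q'=s$. Also $2\theta_{ij}w_{ij}$ is at most $A_i$ where $z_{ij}=-1$, and at most $B_j$ where $z_{ij}=1$. Hence $-(1-s)q\le q'-q\le s(1-q)$, and $q'$ takes values in $[0,1]$. An iteration uses $O(N^6)$ functions, which gives the stated total.

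\emph{The gain.} Write $P_i=\E_{A_i}y$ and $Q_j=\E_{B_j}y$. For any slice $w$, any $g\in\G$ and $v=\pm1$,
\begin{equation}
\label{eq:reg}
\bigl|\E_w[\ind{g=v}(y-\E_wy)]\bigr|=\tfrac12|\Cov_w(g,y)|\le\tfrac12\kappa(w).
\end{equation}
Applied to $z_{ij}$ on $A_i$ and on $B_j$, this gives
\[
2\theta_{ij}\E_{w_{ij}}[z_{ij}y]\ge\theta_{ij}(Q_j-P_i)-\tfrac12\bigl(\kappa(A_i)+\kappa(B_j)\bigr).
\]
Put $\kappa_A=\sum_i\mu_i\kappa(A_i)$ and $\kappa_B=\sum_j\nu_j\kappa(B_j)$. By Lemma~\ref{lem:sign} and $s(1-s)\le1/4$, the error decreases by
\begin{equation}
\label{eq:gain}
\E[(q'-q)y]\ge s(1-s)\sum_{i,j}\mu_i\nu_j\theta_{ij}(Q_j-P_i)_+-\frac{\kappa_A+\kappa_B}{8}-\frac\eta2 .
\end{equation}

\emph{Comparison with a classifier.} Fix $g\in\G$. Let $\zeta=\Prob(g=1)-s$, $\alpha_i=\Prob_{A_i}(g=-1)$ and $\beta_j=\Prob_{B_j}(g=1)$. Define $\rho_A,\rho_B\ge0$ and $P,Q\in[-1,1]$ by
\begin{align*}
\rho_A&=s\sum_i\mu_i\alpha_i, & \rho_AP&=s\sum_i\mu_i\alpha_iP_i,\\
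\rho_B&=(1-s)\sum_j\nu_j\beta_j, & \rho_BQ&=(1-s)\sum_j\nu_j\beta_jQ_j,
\end{align*}
taking $P$ or $Q$ to be $0$ if the corresponding mass is $0$. Then $\rho_B-\rho_A=\zeta$. Let $\rho=\min\{\rho_A,\rho_B\}$ and $\Gamma=\rho(Q-P)_+$, so that $\Gamma\le2\rho$. By \eqref{eq:reg},
\begin{align}
\err(2q-1)-\err(g)&=\E[(1-q)\ind{g=1}y]-\E[q\ind{g=-1}y]\notag\\
&\le\Gamma+|\zeta|+\tfrac12\bigl(s\kappa_A+(1-s)\kappa_B\bigr).\label{eq:gap}
\end{align}
The choice of $z_{ij}$ ensures $\theta_{ij}\ge\alpha_i\beta_j/2$. The first term in \eqref{eq:gain} is therefore at least $\frac12\rho_A\rho_B(Q-P)_+\ge\rho\Gamma/2\ge\Gamma^2/4$.

Let $d_r$ be the expectation of $\err(2q-1)-\err(g)-|\zeta|$ after $r$ iterations. Both $\kappa_A$ and $\kappa_B$ have mean at most $\eta$. So \eqref{eq:gain}, \eqref{eq:gap} and Jensen's inequality give
\[
d_{r+1}\le d_r-\tfrac14(d_r-\eta/2)_+^2+\tfrac34\eta .
\]
If $d_r\ge\epsilon/2$, this implies $d_{r+1}\le d_r-d_r^2/5$. Otherwise it implies $d_{r+1}\le\epsilon$. Thus once $d_r\le\epsilon$ it stays so, and until then $1/d_r$ grows by at least $1/5$ per iteration. After $\lceil5/\epsilon\rceil$ iterations, $d_r\le\epsilon$.
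\end{proof}

\section{Proofs of Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $\xi_t=\E|\E[f_t\mid Z_t]-a_t|$. Let $\beta_t$ be the probability that step $t$ is canceled, and let $\beta$ be the average of the $\beta_t$. A canceled step would have increased $J_t^2$ by $2N+1$. Since $Z_t$ determines $J_t$, we have $|2\E[J_t\sigma_t]|\le N\xi_t$. Hence
\[
\E J_{t+1}^2-\E J_t^2\le N\xi_t+1-(2N+1)\beta_t .
\]
Summing over $t$ and using $J_0=0$ gives $\beta\le(1+N\xi)/(2N+1)\le\frac1{2N}+\frac\xi2$.

The position $J_T$ is the sum of the steps that were not canceled, and $|yJ_T|\le N$. Therefore
\[
\Bigl|\frac1T\sum_t\E[y\sigma_t]\Bigr|\le\frac NT+\beta\le\frac3{2N}+\frac\xi2 .
\]
Finally,
\[
2\E[y\sigma_t]=\E[\Cov(f_t,y\mid Z_t)]+\E\bigl[y(\E[f_t\mid Z_t]-a_t)\bigr],
\]
and the last term is at most $\xi_t$ in absolute value. Averaging over $t$ completes the proof.
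\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part}]
Run the walk of Algorithm~\ref{alg} on the slice $w$ for all $T$ rounds, with one function per cell and with $a_{t,j}$ equal to its exact mean on that cell. Let $\mu_{t,j}$ and $w_{t,j}$ be the probabilities and slices of the cells. By \eqref{C} and Lemma~\ref{lem:walk} with $\xi=0$,
\[
\frac1T\sum_{t,j}\mu_{t,j}\bigl(\gamma\kappa(w_{t,j})-\tau\bigr)\le\frac3N .
\]
Return the cells of a uniformly random round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Draw $(x,y)$ from the slice $w$. We define a walk $U_t\in\{-N,\ldots,N\}^2$, started at the origin, for $T$ rounds. For each cell $\{U_t=u\}$, request a function $\lambda$ on its slice. This takes at most $(2N+1)^2T$ requests in all. Put
\[
b=\E[\lambda z\mid U_t=u],\qquad f=\frac{\gamma\lambda}{|b|+\gamma}.
\]
A point in this cell takes a step $\pm1$ with mean $\frac12\bigl(f(x)-\E[f\mid U_t=u,z]\bigr)$. The step is along the first coordinate if $b\ge0$ and along the second if $b<0$. Steps that leave the square are canceled. None of this requires labels.

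Given $U_t$ and $z$, the step is unbiased and its coordinate depends only on $t$ and $U_t$. By induction, $U_t$ is independent of $z$. On a cell, write
\[
P=\E[zy\mid U_t=u],\qquad C=\E\bigl[\Cov(\lambda,y\mid U_t,z)\mid U_t=u\bigr].
\]
In case (i), the correlation of $\lambda$ with $y$ on the cell is $bP+C$. In case (ii), $z$ has mean zero on the cell. There the covariance of $z$ with $y$ is $P$, and the covariance of $\lambda$ with $y$ is $bP+C$, by the law of total covariance. In both cases the user's promise gives $bP+C\ge\gamma|P|-\tau$. Consequently
\[
(|b|+\gamma)\sgn(b)P\ge bP-\gamma|P|\ge-C-\tau,
\]
and so
\begin{equation}
\label{eq:cert}
\sgn(b)P\ge-\frac1\gamma\Bigl(\frac{\gamma C}{|b|+\gamma}+\tau\Bigr).
\end{equation}

Apply Lemma~\ref{lem:walk} to each coordinate separately. Take $Z_t=(U_t,z)$, and set $f_t=a_t=\sigma_t=0$ on the cells that move the other coordinate, so that $\xi=0$. Averaging over rounds and over cells by their probabilities, the lemma shows that $\ind{\sgn b=v}\,\gamma C/(|b|+\gamma)$ has average at most $3/N$, for each $v=\pm1$.

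Let $\phi(x)$ be the probability that, in a uniformly random round, the point $x$ is in a cell with $b\ge0$. Averaging \eqref{eq:cert} over each of the two kinds of cell gives
\[
\E_w[\phi zy]\ge-\eta,\qquad\E_w[(1-\phi)zy]\le\eta .
\]
The second inequality says that $\E_w[\phi zy]\ge\E_w[zy]-\eta$, so together they prove the claim. In case (ii), the independence of $U_t$ and $z$ gives $\E_w[\phi z]=0$.
\end{proof}

\section{Proofs of the Lower Bounds}

We use the following published result. A \emph{move} redistributes a finite mass distribution on the real line within a closed interval of length one, preserving the total mass and the center of mass.

\begin{lemma}[{\cite[Theorem 4.9]{overhang}}]
\label{lem:overhang}
Let $M\ge2$. Starting from mass $M$ at the origin, any sequence of at most $M$ moves leaves mass less than $1$ in $[2M^{1/3}\log_2M,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
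Set
\[
\rho=16\epsilon,\qquad R=\Bigl\lfloor\frac1{24\gamma\rho}\Bigr\rfloor,\qquad\delta=\frac1{2R},\qquad M=\Bigl\lfloor\Bigl(\frac R{12\log_2R}\Bigr)^3\Bigr\rfloor .
\]
For small $c$ we have $\delta\ge12\gamma\rho$, $M\ge1/\epsilon$ and $2M^{1/3}\log_2M\le R/2$. It suffices to show that a system with $m\le M$ fails.

Let $x$ be uniform on $n$ points. All $o(1)$ terms refer to $n\to\infty$ with the other parameters fixed. Draw the labels $y(x)$ independently with mean $1/2$. Independently at each point, let $g(x)=y(x)$ with probability $\rho$, and $g(x)=1$ otherwise. Take $\G=\{g\}$. Then $\E[\OPT]=\frac14-4\epsilon$.

\emph{The user.} We first describe a user that does not check its promise. It keeps a record, which we show to the system. Given the record, the labels remain independent, with means $p(x)\in\delta\mathbb{Z}\cap[-1,1]$. Initially $p\equiv1/2$. To \emph{expose} a point is to record its label, after which $p(x)=y(x)$. Label queries are answered by exposure.

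Given a slice, written as a probability vector $w$, the user first exposes the at most $\sqrt n$ \emph{heavy} points, which are those with $w(x)>n^{-1/2}$. It then computes $\bar p=\sum_xw(x)p(x)$ and a nearest multiple $k\delta$ of $\delta$. If $|k\delta|<1$, then for every point with $p(x)=k\delta$ it records an independent vote $v(x)=\pm1$, drawn according to
\[
\Prob(v(x)=v\mid y(x)=y)=\frac{1+y(p(x)+v\delta)}{2(1+yp(x))}.
\]
Given the earlier record, this vote is a uniform sign, and it changes $p(x)$ to $p(x)+v(x)\delta$. At all other points, let $v(x)=\sgn(p(x)-\bar p)$. The answer is
\[
\lambda=\tfrac13v+\tfrac23\sgn(\bar p).
\]

\emph{The promise holds with high probability.} Condition on the record after the exposures and before the votes, and let
\[
D=\sum_xw(x)|p(x)-\bar p|,\qquad H=\sum_xw(x)\ind{|p(x)|<1}.
\]
At a point that receives a vote, $\E[v(y-\bar p)]=\delta$ and $|p-\bar p|\le\delta/2$. At any other point, $\E[v(y-\bar p)]=|p-\bar p|$, which is at least $\delta/2$ if $|p|<1$. At a heavy point, $|g(y-\bar p)|=|p-\bar p|$. At any point,
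\[
\bigl|\E[g(y-\bar p)]\bigr|=\bigl|\E[g](p-\bar p)+\rho(1-p^2)\bigr|\le|p-\bar p|+\rho\ind{|p|<1}.
\]
The points are independent, and $v$ and $y$ are determined at the heavy ones. The squared weights of the others sum to at most $n^{-1/2}$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\E_wy=\bar p+o(1),\qquad\Cov_w(v,y)\ge\max\{D,\delta H/2\}-o(1),\qquad\kappa(w)\le D+\rho H+o(1).
\]
On this event,
\[
\Cov_w(\lambda,y)\ge\frac D6+\frac{\delta H}{12}-o(1)\ge\gamma\kappa(w)-o(1),
\qquad
\E_w[\lambda y]\ge\tfrac13|\E_wy|-o(1).
\]
Since $\tau>0$ and $m$ are fixed, all answers satisfy \eqref{C} and \eqref{A} with probability $1-o(1)$. The actual user replaces any violating answer by $y$ itself, which satisfies both conditions. This changes the expected error by $o(1)$, so we may analyze the user that does not check.

\emph{The system learns too little.} Consider the empirical distribution of the values $p(x)$. Up to an expected $\ell_1$ error of $o(1)$, each request either leaves it unchanged or splits the mass at one site $k\delta$ equally between the two neighboring sites. Label queries change it by $o(1)$. Exact splitting does not increase $\ell_1$ distances. So the final distribution is within $o(1)$, in expectation, of the distribution obtained from a unit mass at $1/2$ by exact splits at the same sites.

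In the coordinate $R(\frac12-p)$, each split is a move, and the region $p\le0$ begins at $R/2$. By Lemma~\ref{lem:overhang}, any sequence of at most $M$ splits puts mass less than $1/M\le\epsilon$ there. Splits preserve the mean $1/2$, so the resulting mean of $|p|$ is at most $\frac12+2\epsilon$. Given the record, any prediction at $x$ errs with probability at least $(1-|p(x)|)/2$. Hence
\[
\E[\err(h)-\OPT]\ge\bigl(\tfrac14-\epsilon\bigr)-\bigl(\tfrac14-4\epsilon\bigr)-o(1)>\epsilon
\]
for large $n$. Some fixed pair $(y,g)$ therefore violates the assumed guarantee.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $x$ be uniform on $d$ points shattered by $\G$, and label these points uniformly at random. Then $\OPT=0$. Put $\nu=(1-\alpha)/2$ and $r=\lceil\log d/(8\nu^2)\rceil$, and suppose that the system makes at most $d/(4r)$ requests.

The user draws a single copy $\tilde y$ of the labels, with each entry flipped independently with probability $\nu$. We show $\tilde y$ to the system. On each request $w$, the user exposes the true labels of the $r$ heaviest points not yet exposed. It answers with $y$ on the exposed points and $\tilde y$ elsewhere. Given everything revealed, the flips at unexposed points remain independent with probability $\nu$.

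Let $Z_x=\ind{\lambda(x)=y(x)}-\alpha$. The answer has accuracy at least $\alpha$ exactly when $\sum_xw(x)Z_x\ge0$. Let $\omega$ be the smallest weight among the newly exposed points. The exposed points contribute at least $2\nu r\omega$ to the sum. Every other point has $w(x)\le\omega$ and $\E Z_x=\nu$. If $\omega=0$, the answer is perfect on the slice. Otherwise let $t=8\nu/\omega$. At each unexposed point, Hoeffding's lemma gives
\[
\E e^{-tw(x)Z_x}\le\exp\bigl(-tw(x)\nu+t^2w(x)^2/8\bigr)\le1 .
\]
By Markov's inequality, the answer fails with probability at most $e^{-16\nu^2r}\le d^{-2}$. Replacing failing answers by $y$ gives a valid user, and changes the run with probability at most $1/d$.

Before this replacement, at least $3d/4$ points stay unexposed, and any prediction at such a point errs with probability at least $\nu$. The expected error against the valid user is thus at least $3\nu/4-1/d\ge(1-\alpha)/4$ for large $d$. Averaging over the labelings gives a fixed distribution with this property.
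\end{proof}

\end{document}
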